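\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\title{On the Construction of Rigid Matrices: \\ Nearly Maximal $\ell_0$ and $\ell_1$ Distance to Polynomial Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust principal component analysis (PCA) asks how many entries of a matrix must be changed to bring its rank down to $r$. Constructing matrices for which this number is large is Valiant's matrix rigidity problem.
In this paper, we give a deterministic polynomial-time algorithm with an NP oracle that, for any fixed finite field and every large $n$, outputs a binary $n\times n$ matrix that differs from every matrix of rank at most $n^{1/200}$ in $n^2/(\log n)^{O(1)}$ entries.
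As far as we know, all earlier polynomial-time constructions with rigidity $n^{2-o(1)}$, with or without the oracle, were limited to rank $n^{o(1)}$.
Over the reals, we obtain the same bound for $\ell_1$-norm low-rank approximation, and for robust PCA with entries of quasi-polynomial magnitude.
The proof turns the thin matrix product algorithm of Alman and Vassilevska Williams into a procedure that either lowers the rank of a matrix by changing few entries, or runs into a rigid matrix.
\end{abstract}

\section{Introduction}

Given a field $\F$, a matrix $M\in\F^{n\times n}$ and a rank $r$, the $\ell_0$ low-rank matrix approximation problem ($\ell_0$-LRA) is
\begin{equation}\label{l0}
\min_{X\in\F^{n\times n}} \ \|M-X\|_0 \quad\text{such that}\quad \rank(X)\le r,
\end{equation}
where $\|\cdot\|_0$ counts the nonzero entries. Over the reals this is robust PCA, which explains the data by a low-rank model and a few gross errors~\cite{CLMW}. Measuring the error by $\|M-X\|_1=\sum_{i,j}|M_{ij}-X_{ij}|$ gives $\ell_1$-LRA. Gillis and Vavasis~\cite{GV} proved that both problems are NP-hard for $r=1$, and approximation algorithms followed; see, e.g.,~\cite{SWZ,Ban}.

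For the Frobenius norm, the singular values give the exact distance to rank $r$, and it is easy to write down matrices for which this distance is large. For the $\ell_0$ and $\ell_1$ errors, it is difficult to exhibit even one such family, although a random binary matrix is at distance $\Omega(n^2)$ from all matrices whose rank is a small multiple of $n$. The optimal value of~\eqref{l0} is called the \emph{rigidity} of $M$. Valiant~\cite{Val} asked for explicit rigid matrices in 1977, as a route to circuit lower bounds; see the survey~\cite{Lok09}. The $\ell_1$ version is a question about Kolmogorov widths~\cite{Mal}.

\begin{example}\label{ex1}
The reduction in~\cite{GV} is built from Walsh--Hadamard matrices, because no rank-one sign matrix approximates them. For such a matrix $H$ of order $n$ and any real $X$ of rank $r$, the singular values give $\|H-X\|_F^2\ge n(n-r)$. If the entries of $H-X$ are at most $\theta$ in absolute value, then $\|H-X\|_0\ge n(n-r)/\theta^2$; see~\cite{KR,Lok09} for refinements. The argument breaks down when the errors are large, and so does its conclusion. For every $\delta>0$, the rank of $H$ can be brought down to $n^\delta$ by changing $n^{2-\Omega(1)}$ entries~\cite{AW}.
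\end{example}

The efficient constructions of rigid matrices fall into two families.
\begin{enumerate}
\item \emph{Polynomial time.} The classical bound is $\Omega(\frac{n^2}{r}\log\frac nr)$~\cite{Fri,SSS}. It was improved in 2026 for the Walsh--Hadamard matrix, by Alman~\cite{Alm} at polylogarithmic rank and then in the preprint~\cite{WH}, which determines the trade-off between rank and error for that matrix. At rank $n^\delta$, for small $\delta$, this trade-off gives rigidity $n^{2-\Theta(\delta^2)}$.

\item \emph{Polynomial time with an NP oracle.} Over a finite field, the oracle can test whether a given matrix is rigid, but it offers no obvious way to find one deterministically. Alman and Chen~\cite{AC} obtained rigidity $\Omega(n^2)$ at rank $2^{(\log n)^{1/4-\eta}}$, for any $\eta>0$ and infinitely many $n$. Bhangale, Harsha, Paradise and Tal~\cite{BHPT} raised the rank to $n^{\Omega(1/\log\log n)}$. Constructions that work for all large $n$, or that reach $(\frac12-o(1))n^2$, are given in~\cite{CLW,CL}, again at rank $n^{o(1)}$.
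\end{enumerate}
Stronger bounds are known if one allows polynomially many random bits~\cite{GT} or algebraic entries such as square roots of distinct primes~\cite{Lok09}. In the two families above, however, we know of no construction that combines a rank $n^{\Omega(1)}$ with a rigidity $n^{2-o(1)}$.

\subsection{Contribution and outline of the paper}

We give such a construction. Throughout, to \emph{construct} a matrix means to compute it deterministically, in time polynomial in $n$, with an NP oracle. For every large $n$, we construct $M\in\{0,1\}^{n\times n}$ such that
\[
\|M-X\| \;\ge\; \frac{n^2}{(\log n)^{O(1)}} \qquad\text{whenever}\qquad \rank(X)\le n^{1/200},
\]
in each of the following settings:
\begin{itemize}
\item the $\ell_0$ error over any fixed finite field (Theorem~\ref{th1});
\item the $\ell_0$ error over the reals, when the entries of $X$ are at most $2^{(\log n)^{O(1)}}$ in absolute value (Theorem~\ref{th2});
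\item the $\ell_1$ error over the reals, with no restriction on the entries of $X$ (Corollary~\ref{corlp}).
\end{itemize}
The distance is optimal up to the polylogarithmic factor. We have not tried to optimize the exponent $1/200$.

As in~\cite{AC,BHPT}, we write a nondeterministic computation as a list of matrices. If none of them is rigid, we verify the computation in less time than it takes to run, which a diagonal argument forbids. In those papers the verification uses the counting algorithm of Chan and Williams~\cite{CW}, which saves a factor $n^{\Omega(1/\log r)}$. At polynomial rank this factor is a constant, which is not enough.

Our new step is to use non-rigidity a second time, inside the verification. The algorithm of Alman and Vassilevska Williams~\cite{AVW} expresses each entry of a low-rank matrix through a few entries of some smaller matrices, which we call tables. Either one of the tables is rigid, and we output it, or replacing the tables by their approximations lowers the rank of the original matrix. In the second case we can multiply matrices entry-wise again and again without letting the rank grow. This allows us to fold a matrix until it is small enough to be inspected. No probabilistically checkable proofs are needed.

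In Section~\ref{sec2}, we derive the form of the algorithm of~\cite{AVW} that we use. In Section~\ref{sec3}, we encode computations as matrix equations and give the diagonal argument. In Section~\ref{sec4}, we prove the rank reduction and the result for finite fields. Section~\ref{sec5} treats the reals. In Section~\ref{sec6}, we deduce a bound for rectangular matrices at a rank proportional to the number of columns.

\section{Thin matrix products}\label{sec2}

Logarithms are in base two, $[q]=\{1,\dots,q\}$, and $\circ$ is the entry-wise product. Polynomials are applied to matrices entry-wise. The \emph{width} of a product $UV$ is the number of columns of $U$. The sum and the entry-wise product of two products of widths $w$ and $w'$ can be written explicitly as products of widths $w+w'$ and $ww'$. Running times refer to a random access machine with words of $O(\log n)$ bits.

Let us fix the parameters for Sections~\ref{sec2}--\ref{sec5}. The order $n$ is large, and $N$ is the power of two with $n/4<N\le n/2$. An integer $k\ge\log n$ controls the precision; over a finite field, $k=\lceil\log n\rceil$. For a constant $c\geq 1$ to be chosen later, put
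\[
d=\lceil c\log k\rceil,\qquad K=2^d,\qquad m=8d,\qquad t=2^{70m},\qquad \eps=t^{-3}.
\]
Thus $K\le t$, and $K$, $t$ and $1/\eps$ are polynomial in $k$. The number $K$ is the factor that we will save in the running time. Let $h$ be the largest integer such that
\[
D:=2^{m(h+1)}\le N^{1/40},
\]
so that $D\ge N^{1/40}/t$. We assume that
\begin{equation}\label{small}
kt\le N^{\gamma}
\end{equation}
for a sufficiently small absolute constant $\gamma>0$. Once $c$ is fixed, this holds whenever $k\le n^{1/C}$ for a large enough constant $C$. By~\eqref{small}, we have $d,m,h\le k$, and the quantities of the form $(kt)^{O(1)}N^{1.9}$ met below are at most $\eps N^2\le N^2/K$.

The notation $\tO(\cdot)$ hides a factor $k^{O(1)}$ \emph{that does not depend on $c$}. In particular, it never hides a power of $K$ or $t$. In this section, the entries of the matrices belong to a fixed finite field or are integers of $O(k)$ bits.

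The ideas in this section are not new. Lemmas~\ref{lem1} and~\ref{lem2} go back to Sch\"onhage~\cite{Sch} and Coppersmith~\cite{Cop}. The division of the products into two classes in Lemma~\ref{lem3} is the key idea of~\cite{AVW}; see also~\cite{KL}. We apply it repeatedly to small blocks, and give full proofs because we need the exact shape of the resulting formula.

For an integer $\mu\ge1$, put
\[
L=19\mu,\qquad b=3^{18\mu},\qquad a=\binom{L}{\mu}b,\qquad \Sigma=[3]^2\cup\{0\}.
\]
Identify $[b]$ with the words $\beta\in[3]^{18\mu}$, and $[a]$ with the pairs $(I,\alpha)$ where $I\subseteq[L]$, $|I|=\mu$ and $\alpha\in[3]^{18\mu}$. For $\lambda\in\Sigma^L$, let $\Lambda_\lambda\in\{0,1\}^{a\times b}$ have a one in position $((I,\alpha),\beta)$ if and only if deleting the positions in $I$ from $\lambda$ leaves the word $(\alpha_1,\beta_1)\cdots(\alpha_{18\mu},\beta_{18\mu})$.

Since $19e\cdot3^{18}<2^{35}$ and $10^{19}<2^{35}3^{18}$, we have
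\begin{equation}\label{sizes}
b\le a\le 2^{35\mu}\qquad\text{and}\qquad 10^L\le 2^{35\mu}b .
\end{equation}
For $0\le l\le\mu$, the number of words in $\Sigma^L$ with exactly $\mu-l$ zeros is
\begin{equation}\label{count}
\binom{L}{\mu-l}9^{18\mu+l}\;\le\;2^{-l}ab .
\end{equation}
Indeed, equality holds for $l=0$, and increasing $l$ by one multiplies the left-hand side by at most $9\mu/(18\mu+1)$.

\begin{lemma}\label{lem1}
There are linear forms $f_\lambda$ and $g_\lambda$, for $\lambda\in\Sigma^L$, with coefficients in $\{-1,0,1\}$, such that for every $a\times4^\mu$ matrix $X$ and $4^\mu\times b$ matrix $Y$,
\begin{equation}\label{ident}
XY=\sum_{\lambda\in\Sigma^L}\Lambda_\lambda\otimes\big(f_\lambda(X)\,g_\lambda(Y)\big).
\end{equation}
The identity also holds when the entries of $X$ and $Y$ are blocks of compatible sizes. All the values $f_\lambda(X)$, or all the values $g_\lambda(Y)$, can be computed with $O(L\,10^L)$ additions and subtractions.
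\end{lemma}
\begin{proof}
Let $\Gamma=[3]\cup[2]^2$. Call the letters in $[3]$ outer and those in $[2]^2$ inner, and take variables $u_s,v_s$ for $s\in\Gamma$. Complete the inner variables to $3\times3$ arrays by setting $u_{3j}=-u_{1j}-u_{2j}$ and $v_{i3}=-v_{i1}-v_{i2}$ for $i,j\le2$, the remaining entries being zero. Define
\[
\varphi_{(i,j)}=u_i+u_{ij},\quad \psi_{(i,j)}=v_j+v_{ij},\quad \varphi_0=-(u_1+u_2+u_3),\quad \psi_0=v_1+v_2+v_3 .
\]
The columns of $(u_{ij})$ and the rows of $(v_{ij})$ sum to zero, which gives Sch\"onhage's identity
\begin{equation}\label{sch}
\sum_{\sigma\in\Sigma}\varphi_\sigma\psi_\sigma=\sum_{i,j\le2}u_{ij}v_{ij}.
\end{equation}
Write $\varphi_\sigma(s)$ for the coefficient of $u_s$ in $\varphi_\sigma$, and $\psi_\sigma(s)$ for that of $v_s$ in $\psi_\sigma$.

A word $s\in\Gamma^L$ with exactly $\mu$ inner letters is determined by the set $I$ of their positions, the word $\alpha$ formed by its outer letters, and the word $\xi$ formed by its inner letters. Identify $[4^\mu]$ with the words $\xi$, and put $X_s=X((I,\alpha),\xi)$ and $Y_s=Y(\xi,\alpha)$. Summing over these words $s$, define
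\[
f_\lambda(X)=\sum_s X_s\prod_{l=1}^L\varphi_{\lambda_l}(s_l),\qquad
g_\lambda(Y)=\sum_s Y_s\prod_{l=1}^L\psi_{\lambda_l}(s_l).
\]
Transforming one position at a time computes these values within the stated bound.

In entry $((I,\alpha),\beta)$ of the right-hand side of~\eqref{ident}, the word $\lambda$ is free on $I$ and fixed elsewhere. The coefficient of $X_sY_{s'}$ is therefore
\[
\prod_{l\in I}\Big(\sum_{\sigma\in\Sigma}\varphi_\sigma(s_l)\psi_\sigma(s'_l)\Big)\cdot
\prod_{l\notin I}\varphi_{\lambda_l}(s_l)\psi_{\lambda_l}(s'_l).
\]
By~\eqref{sch}, the first product is one if $s$ and $s'$ carry the same inner letters on all of $I$, and zero otherwise. In the former case, all their other letters are outer. The second product is then one if these letters spell $\alpha$ and $\beta$ respectively, and zero otherwise. Hence the entry equals $\sum_\xi X((I,\alpha),\xi)Y(\xi,\beta)$. We did not use that the entries of $X$ and $Y$ commute, so they may be blocks.
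\end{proof}

\begin{lemma}\label{lem2}
For $n_1,n_2,w\le n$, an $n_1\times w$ matrix and a $w\times n_2$ matrix can be multiplied in time $\tO\big((n_1+w^{18})(n_2+w^{18})\big)$.
\end{lemma}
\begin{proof}
Take the least $\mu\ge1$ with $4^\mu\ge w$, so that $2^{35\mu}=O(w^{18})$. After padding with zeros, we may assume that $w=4^\mu$, that $a$ divides $n_1$, that $b$ divides $n_2$, and that $n_1,n_2\ge2^{35\mu}$. It suffices to obtain the time $\tO(n_1n_2)$. Cut the first matrix into bands $X$ of $a$ rows and the second into bands $Y$ of $b$ columns. By~\eqref{sizes}, evaluating the forms on all the bands takes $O(L(n_1+n_2)2^{35\mu})=O(Ln_1n_2)$ operations.

It remains to evaluate~\eqref{ident} with $O(Lab)$ operations for each pair of bands. For $0\le l\le L$, let $\mathcal W_l$ be the set of words in $(\Sigma\cup\{*\})^L$ that have their zeros in positions at most $l$, their stars in positions greater than $l$, and at most $\mu$ zeros and stars in total. By~\eqref{count}, $|\mathcal W_l|\le2ab$. The value of a word is the sum of $f_\lambda(X)g_\lambda(Y)$ over all $\lambda$ obtained by replacing its stars with letters of $\Sigma$. On $\mathcal W_L$, each value is a single product. A word of $\mathcal W_{l-1}$ either belongs to $\mathcal W_l$ or has a star in position $l$, in which case its value is the sum of ten values on $\mathcal W_l$. The entries of $XY$ are the values of the words of $\mathcal W_0$ with exactly $\mu$ stars.
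\end{proof}

From now on, $a$, $b$ and $\Lambda_\lambda$ refer to $\mu=m$. By~\eqref{sizes}, $ab\le t$ and $b^h\le a^h\le N^{7/8}$. Let $\mathcal S$ be the set of words $\lambda$ with at most $m-d$ zeros. By~\eqref{count},
\begin{equation}\label{shared}
|\mathcal S|\le 2ab/K .
\end{equation}
On the other hand, fix a position $((I,\alpha),\beta)$. A word $\lambda\notin\mathcal S$ that contributes to this position has fewer than $d$ nonzero letters on $I$. The number of such words is
\begin{equation}\label{private}
\sum_{l<d}\binom ml9^l\le\Big(\frac{9em}{d}\Big)^d=(72e)^d\le 256^d=2^m .
\end{equation}

Let $N_1$ and $N_2$ be the least multiples of $a^h$ and $b^h$, respectively, that are at least $N$. Both are at most $2N$. We write $i\in[N_1]$ as $(i_1,\dots,i_{h+1})$ with $i_1,\dots,i_h\in[a]$, and $j\in[N_2]$ as $(j_1,\dots,j_{h+1})$ with $j_1,\dots,j_h\in[b]$. We denote by $i_{-l}$ the tuple $i$ without its $l$th component, and by $i_{\le h}$ its first $h$ components.

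\begin{lemma}\label{lem3}
Let $UV$ be an $N\times N$ product of width at most $D$, padded with zeros to size $N_1\times N_2$. In time $\tO(N^2/K)$, one can compute matrices $G_{l,\lambda}$, $A_\nu$ and $B_\nu$, called the \emph{tables} of $UV$, such that
\begin{equation}\label{formula}
(UV)(i,j)=\sum_{l=1}^h\sum_{\lambda\in\mathcal S}\Lambda_\lambda(i_l,j_l)\,G_{l,\lambda}(i_{-l},j_{-l})
+\sum_{\nu=1}^{2^m}A_\nu(i,j_{\le h})\,B_\nu(i_{\le h},j).
\end{equation}
There are $\tO(t)$ tables. Each has at most $2N$ rows and $2N$ columns, and together they have $\tO(N^2/K)$ entries. Given the tables, any entry of $UV$ can be computed in time $\tO(t)$.
\end{lemma}
\begin{proof}
Pad the width to $D$. View $U$ as an $a\times4^m$ block matrix and $V$ as a $4^m\times b$ block matrix. By~\eqref{ident}, block $(i_1,j_1)$ of $UV$ equals
\[
\sum_{\lambda\in\mathcal S}\Lambda_\lambda(i_1,j_1)\,f_\lambda(U)g_\lambda(V)\;+\;U^{i_1j_1}V^{i_1j_1},
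\]
where the last product collects the terms with $\lambda\notin\mathcal S$. By~\eqref{private}, there are at most $2^m$ such terms, each of width $D/4^m$, so this product can be given width $D/2^m$. We put $G_{1,\lambda}=f_\lambda(U)g_\lambda(V)$ and treat each product $U^{i_1j_1}V^{i_1j_1}$ in the same way, for $h$ steps in all.

At the start of step $l$, there is one product $U'V'$ of width $2^{m(h+2-l)}$ for each choice of $(i_1,j_1),\dots,(i_{l-1},j_{l-1})$. The matrix $f_\lambda(U')g_\lambda(V')$ is the corresponding block of $G_{l,\lambda}$. After step $h$, there is one product $U'V'$ of width $2^m$ for each $(i_{\le h},j_{\le h})$, and we put
\[
A_\nu(i,j_{\le h})=U'(i_{h+1},\nu),\qquad B_\nu(i_{\le h},j)=V'(\nu,j_{h+1}).
\]
This proves~\eqref{formula}.

By~\eqref{shared}, the tables $G_{l,\lambda}$ have $h|\mathcal S|N_1N_2/(ab)=\tO(N^2/K)$ entries in total. The other tables have $O(2^mN^{15/8})$ entries. The factors formed at step $l$ have $O((N_1b^l+N_2a^l)D)=O(N^{1.9})$ entries, each of which costs $t^{O(1)}$ operations. Each block of $G_{l,\lambda}$ is a product of width $w=2^{m(h-l)}$ with at least $N/a^l\ge w^{35}$ rows and columns, so Lemma~\ref{lem2} computes it in time $\tO(1)$ per entry. Finally, integer entries of the factors grow by a factor $t^{O(h)}=N^{O(1)}$ over all steps, so all the numbers have $O(k)$ bits.
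\end{proof}

\section{Matrix equations and nondeterministic computation}\label{sec3}

Fix a universal nondeterministic random access machine $\cU$ with a constant number of registers and words of $(\log N)^2$ bits. Its memory is initially zero. In each step, it reads one bit from a stream, and it reads and rewrites one memory cell. The stream consists of a self-delimiting input $x$ followed by the nondeterministic guesses. The input begins with a program, which $\cU$ runs on $x$; for a fixed program, the slowdown is $\tO(1)$. After halting, $\cU$ idles. We say that $\cU$ \emph{accepts} $x$ if, for some stream that begins with $x$, it is in the accepting state after $N^2$ steps.

A \emph{system} has unknown $N\times N$ matrices $W_1,\dots,W_s$. It contains the equation $W\circ(1-W)=0$ for each unknown $W$, and further equations of the forms
\begin{equation}\label{eqs}
1-W'\circ W''-W=0\qquad\text{and}\qquad W-R=0 .
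\end{equation}
Here $W$ is an unknown, $W'$ and $W''$ are unknowns with their rows and columns permuted in a prescribed way, and $R$ is a given product of a binary column and a binary row. The solutions are binary and do not depend on the field.

The next lemma is the standard verification of a computation by sorting~\cite{GS}, arranged so that rows and columns are addressed separately, as in~\cite{BHPT}.

\begin{lemma}\label{lem4}
In time $\tO(N)$, one can build a system with $\tO(1)$ unknowns and equations with the following property. The machine $\cU$ accepts a string $x$ of length at most $N^2$ if and only if the system has a solution in which $W_1$, read row by row, begins with $x$.
\end{lemma}
\begin{proof}
Number the rows and columns from zero, and identify position $(i,j)$ with $z=iN+j$. The record of step $z$ consists of the stream bit, the number $z$, the registers before and after the step, the address accessed, and the contents of that cell before and after the step. We use one unknown matrix for each bit of the record, with $W_1$ holding the stream bit.

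Batcher's bitonic network~\cite{Bat} sorts the $N^2$ records by address, and then by step number, in $O(\log^2N)$ layers. Each layer compares the positions $z$ and $z\oplus2^l$ for one value of $l$, where $\oplus$ is the bit-wise exclusive or, in a direction determined by the bits of $z$. We use further unknowns for the records after each layer. The unknowns describe an accepting computation if and only if the following conditions hold.
\begin{enumerate}
\item Each record has the right step number and obeys the transition rule. Consecutive records agree on the registers. The first state is initial and the last one is accepting.
\item Each layer is computed correctly from the previous one.
\item In the sorted list, each record reads the value written by its predecessor if it has a predecessor with the same address, and reads zero otherwise.
\end{enumerate}
These conditions say that one Boolean circuit of size $(\log N)^{O(1)}$ outputs one for every $z$. Its inputs are the bits of $z$ and the entries of the unknowns at $z$, at $z+1$ and at the positions $z\oplus2^l$.

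Each bit of $z$ depends only on $i$ or only on $j$, so it can be stored in an unknown by an equation $W-R=0$. The map $z\mapsto z\oplus2^l$ permutes the rows or the columns. The position $z+1$ is $(i,j+1)$ or $(i+1,j+1)$, with indices modulo $N$; we give both entries to the circuit, which selects one according to whether $j=N-1$. Hence every input of the circuit is a permuted unknown. Write the circuit with NAND gates, add one unknown and one equation of the first form in~\eqref{eqs} for each gate, and require the output to be the all-ones matrix.
\end{proof}

Put $g=N^2/t^2$. A \emph{fast verifier} is a deterministic algorithm $\cV$ that receives $(n,k,d)$, a string $x$ of at most $2g$ bits and a string $\pi$ of $g$ bits, runs in time $\tO(N^2/K)$, and accepts only if $\cU$ accepts $x$. If it accepts, we call $\pi$ a \emph{certificate} for $x$.

Every fast verifier misses some accepted input, and such an input can be found. The argument is the hierarchy theorem of Fortnow and Santhanam~\cite{FS}, made constructive as in~\cite{CLW}.

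\begin{lemma}\label{lem5}
Let $\cV$ be a fast verifier, and let the constant $c$ be large enough. For all large $n$, one can find, in polynomial time with an NP oracle, a string of at most $2g$ bits that is accepted by $\cU$ and has no certificate.
\end{lemma}
\begin{proof}
Let $\pi_0,\dots,\pi_{2^g-1}$ be the strings of $g$ bits in lexicographic order. For $0\le w\le2^g$, let $x_w$ encode $(\mathcal P,n,k,d,w)$ in at most $2g$ bits, where $\mathcal P$ is the following program.
\begin{quote}
On input $x_w$, accept if $w=0$. Otherwise guess $\pi$, and accept if and only if $\pi$ is a certificate for $x_{w-1}$ and $\pi_{w-1}$ is not a certificate for $x_{2^g}$.
\end{quote}
The program obtains $x_{w-1}$ and $x_{2^g}$ by editing its input, and its text does not depend on $c$. On $\cU$ it takes $\tO(N^2/K)$ steps. Since $K\ge k^c$, this is at most $N^2$ when $c$ is large enough.

If $w\ge1$ and $x_w$ has a certificate, then $\cU$ accepts $x_w$. Hence $x_{w-1}$ has a certificate, and $\pi_{w-1}$ is not a certificate for $x_{2^g}$. If $x_{2^g}$ had a certificate, descending induction on $w$ would exclude each of $\pi_{2^g-1},\dots,\pi_0$, which is absurd. So $x_{2^g}$ has no certificate. It follows that $\cU$ accepts $x_w$ whenever $w=0$ or $x_{w-1}$ has a certificate.

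Having a certificate is an NP property. If $x_0$ has none, we return $x_0$. Otherwise, bisection with $g$ oracle calls finds $w$ such that $x_{w-1}$ has a certificate and $x_w$ has none, and we return $x_w$.
\end{proof}

\section{Rank reduction and $\ell_0$-LRA over finite fields}\label{sec4}

In this section, we design a fast verifier that can miss an accepted input only because of a rigid matrix. Let $\F$ be a fixed finite field, and put
\[
r=|\F|\,\lfloor n^{1/200}\rfloor\qquad\text{and}\qquad\rho=kt^2r^2 .
\]
Since $r^4=O(N^{1/50})$, assumption~\eqref{small} gives
\begin{equation}\label{room}
(3\rho+1)^2\le D .
\end{equation}
A matrix $T$ over $\F$ is \emph{compressible} if it differs from some product $U_TV_T$ of width $r$ in at most a fraction $\eps$ of its entries. We call such a pair $(U_T,V_T)$ a \emph{hint} for $T$. A \emph{representation} of an $N\times N$ matrix is an exact expression $UV+S$ for it, where $UV$ has width at most $\rho$ and the \emph{sparse part} $S$ is stored as a sorted list of its nonzero entries.

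The following lemma is the main step. It brings the width from $D$ back to $\rho$, without ever writing down the product.

\begin{lemma}\label{lem6}
Let $UV$ be an $N\times N$ product of width at most $D$. Given a product $U_TV_T$ of width $r$ for each table $T$ of $UV$, one can check in time $\tO(N^2/K)$ whether all of them are hints. If they are, one can compute in the same time a representation of $UV$ whose sparse part has $\tO(t\eps N^2)$ nonzero entries.
\end{lemma}
\begin{proof}
Compute the tables by Lemma~\ref{lem3} and the matrices $\hat T=U_TV_T$ by Lemma~\ref{lem2}, and compare them. The tables have $\tO(N^2/K)$ entries and $r^{18}=O(N^{0.09})$, so this takes time $\tO(N^2/K+tN^{1.09})=\tO(N^2/K)$.

Suppose that all the pairs are hints. Let $Z$ be the matrix defined by the right-hand side of~\eqref{formula} when every table $T$ is replaced with $\hat T$. Up to the order of the rows and of the columns, a term of the first sum is a Kronecker product
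\[
\Lambda_\lambda\otimes(U_TV_T)=(\Lambda_\lambda\otimes U_T)(I_b\otimes V_T),
\]
which has width $br$. A term of the second sum is the entry-wise product of $\hat A_\nu$ with repeated columns and $\hat B_\nu$ with repeated rows, so it has width $r^2$. Hence $Z$ is a product of width $h|\mathcal S|br+2^mr^2\le\rho$, whose factors can be written down in time $\tO(N\rho)$.

If $Z(i,j)\ne(UV)(i,j)$, then formula~\eqref{formula} for $(i,j)$ reads an entry at which some $T$ and $\hat T$ differ. All the entries of a given table are read by the same number of positions $(i,j)$, and each position reads one of them. So each table accounts for at most $\eps N_1N_2\le4\eps N^2$ positions, and we can list these $\tO(t\eps N^2)$ positions directly. At each of them, we obtain the entry of $S=UV-Z$ by evaluating~\eqref{formula} once with the tables $T$ and once with the matrices $\hat T$. This takes time $\tO(t^2\eps N^2)=\tO(N^2/t)$. Removing the padding from $Z+S$ gives the representation.
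\end{proof}

\begin{lemma}\label{lem7}
Let $P$ be a polynomial of degree at most two in three variables. Let $Y_l=U_lV_l+S_l$, for $l=1,2,3$, be representations with $\sum_l\|S_l\|_0=\tO(t\eps N^2)$. With one application of Lemma~\ref{lem6} and additional time $\tO(N^2/K)$, one can compute a representation of $P(Y_1,Y_2,Y_3)$ whose sparse part has at most $\sum_l\|S_l\|_0+\tO(t\eps N^2)$ nonzero entries.
\end{lemma}
\begin{proof}
The matrix $P(U_1V_1,U_2V_2,U_3V_3)$ is an explicit product of width at most $(3\rho+1)^2$. By~\eqref{room}, Lemma~\ref{lem6} applies to it. It differs from $P(Y_1,Y_2,Y_3)$ only on the supports of the $S_l$. By Lemma~\ref{lem3}, we can evaluate the three products $U_lV_l$ on these supports in time $\tO(N^2/K+t^2\eps N^2)$. This gives the difference, which we add to the sparse part.
\end{proof}

\begin{theorem}\label{th1}
For every finite field $\F$, there is a constant $C$ such that, for all large $n$, one can construct $M\in\{0,1\}^{n\times n}$ with
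\[
\|M-X\|_0\ge\frac{n^2}{(\log n)^C}\qquad\text{for all } X\in\F^{n\times n}\text{ of rank at most } n^{1/200}.
\]
\end{theorem}
\begin{proof}
We first describe a verifier, then check that it is fast, and finally use Lemma~\ref{lem5} to find the matrix.

\paragraph{The verifier.} Build the system of Lemma~\ref{lem4}. For each unknown, read from $\pi$ an expression $W_l=U_lV_l+S_l$ of width $r$ with $\|S_l\|_0\le\eps N^2$. Whenever Lemma~\ref{lem6} is applied below, read the pairs $(U_T,V_T)$ from the next part of $\pi$. Reject if $\pi$ does not have this format or if one of the pairs is not a hint; unused bits of $\pi$ are ignored.

Using Lemma~\ref{lem3}, check that $W_1$ begins with $x$. Then consider each equation of the system. Permuting rows and columns preserves representations, so Lemma~\ref{lem7} gives a representation of its left-hand side $E$. We test whether $E=0$ by folding $E$ as follows.

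Let $\omega(u,v)$ be the homogenization of an irreducible quadratic polynomial over $\F$, so that $\omega(u,v)=0$ if and only if $u=v=0$. Suppose that all the rows of $E$ after the first $q$ are known to be zero; initially $q=N$. Let $E'$ consist of the first $q/2$ rows of $E$ and $E''$ of the next $q/2$, both completed with zero rows to size $N\times N$. Selecting rows in the representation of $E$ gives representations of $E'$ and $E''$. By Lemma~\ref{lem7}, replace $E$ with $\omega(E',E'')$. The new matrix is zero if and only if the old one is, and all its rows after the first $q/2$ are zero.

After $d$ folds, $q=N/K$. Compute the first $q$ rows from the representation by Lemma~\ref{lem2}, and check that they are zero. Accept if all the checks succeed.

\paragraph{The verifier is fast.} All the representations are exact. Hence, if the verifier accepts, the matrices $W_l$ solve the system and $W_1$ begins with $x$, so $\cU$ accepts $x$.

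The sparse parts of $E'$ and $E''$ come from disjoint pieces of that of $E$. A fold therefore adds only $\tO(t\eps N^2)$ nonzero entries, and since $d\le k$, the hypothesis of Lemma~\ref{lem7} holds throughout. That lemma is applied $\tO(1)$ times. The comparison with $x$ takes time $\tO(N^2/K+tg)$, and $tg=N^2/t$. The last product for each equation takes time $\tO(N^2/K)$, because $\rho^{18}\le D^{18}\le N/K$. The total time is $\tO(N^2/K)$.

\paragraph{Finding an incompressible matrix.} The expressions for the unknowns and all the hints occupy $\tO(\eps N^2+tNr)=\tO(\eps N^2)$ bits. Fix $c$ large enough that this is at most $g=t\eps N^2$ and that Lemma~\ref{lem5} applies. Let $x$ be the string found by that lemma.

Since $\cU$ accepts $x$, we can use the oracle to find a solution of the system in which $W_1$ begins with $x$. We now run the verifier and write $\pi$ as we go. For each $W_l$, and then for each table that arises, we ask the oracle whether the matrix is compressible. If it is, we use the oracle to find a hint, and append the hint to $\pi$ (together with the sparse part, in the case of $W_l$). If all the answers were positive, the verifier would accept, and $x$ would have a certificate. So we meet an incompressible matrix $T\in\F^{n_1\times n_2}$ with $n_1,n_2\le2N\le n$.

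\paragraph{The output.} Write $T=\sum_{\xi\in\F}\xi\,T_\xi$, where the binary matrix $T_\xi$ marks the entries equal to $\xi$. Some $T_\xi$ differs from every matrix of rank at most $n^{1/200}$ in more than $\eps n_1n_2/|\F|$ entries, since otherwise $T$ would be compressible. The oracle identifies such a $T_\xi$. Let $M$ consist of a $\lfloor n/n_1\rfloor\times\lfloor n/n_2\rfloor$ array of copies of $T_\xi$, completed with zeros. There are at least $n^2/(4n_1n_2)$ copies, and every submatrix of $X$ has rank at most $\rank(X)$. Thus $\|M-X\|_0\ge\eps n^2/(4|\F|)$, where $1/\eps=(\log n)^{O(1)}$.
\end{proof}

Reducing an integer matrix modulo two does not increase its rank. The case $\F=\F_2$ therefore covers integer factorizations, and in particular the binary matrix factorization problem studied in~\cite{GV}.

\begin{corollary}
For all large $n$, one can construct $M\in\{0,1\}^{n\times n}$ such that $\|M-X\|_0\ge n^2/(\log n)^{O(1)}$ for every integer matrix $X$ of real rank at most $n^{1/200}$.
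\end{corollary}

Theorem~\ref{th1} also gives functions that are hard for polynomials of linear degree. The bounds in~\cite{Vio,BHPT} reach degree $\Omega(\ell/\log^2\ell)$ in $\ell$ variables, with a constant fraction of errors.

\begin{corollary}
For every finite field $\F$, there are $\eta>0$ and a Boolean function in $\mathrm{E}^{\mathrm{NP}}$ that, for all large $\ell$, differs from every polynomial over $\F$ of degree at most $\eta\ell$ on a fraction $\ell^{-O(1)}$ of $\{0,1\}^\ell$.
\end{corollary}
\begin{proof}
Take $n=2^{\lfloor\ell/2\rfloor}$ and read $M$ as a truth table, ignoring the last variable if $\ell$ is odd. Each monomial defines a matrix of rank at most one. For small $\eta$, there are at most $n^{1/200}$ multilinear monomials of degree at most $\eta\ell$.
\end{proof}

\section{Robust PCA and $\ell_1$-LRA over the reals}\label{sec5}

Over the reals, a sum of squares can replace the folding. It also tolerates a small error in every entry, which is what we need for the $\ell_1$ norm.

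\begin{theorem}\label{th2}
There is a constant $C$ such that, for all large $n$ and every integer $k$ with $\log n\le k\le n^{1/C}$, one can construct $M\in\{0,1\}^{n\times n}$ with the following property. If $X\in\R^{n\times n}$ has rank at most $n^{1/200}$ and $\max_{i,j}|X_{ij}|\le2^k$, then at least $n^2/k^C$ entries of $M-X$ exceed $k^{-C}$ in absolute value.
\end{theorem}
\begin{proof}
Put $r=\lfloor n^{1/200}\rfloor$. In this proof, we call $W\in\{0,1\}^{N\times N}$ \emph{compressible} if there are a product $UV$ of width $r$ and a set $\Omega$ of at most $\eps N^2$ positions such that
\begin{itemize}
\item the entries of $U$ and $V$ are multiples of $2^{-3k}$ of absolute value at most $2^k$, and
\item the entries of $W-UV$ outside $\Omega$ are at most $\eps$ in absolute value.
\end{itemize}
This is an NP property. After scaling by a power of two, Lemmas~\ref{lem2} and~\ref{lem3} apply to numbers of this kind, so all the computations below are exact.

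\paragraph{The verifier.} For each unknown of the system of Lemma~\ref{lem4}, read from $\pi$ a product $U_lV_l$ and a set $\Omega_l$ of the above format, and one bit for each position in $\Omega_l$. Let $Y_l$ be the real matrix that equals these bits on $\Omega_l$ and equals $U_lV_l$ elsewhere. Using Lemma~\ref{lem3}, check that the first entries of $Y_1$ are within $1/8$ of the bits of $x$.

For each equation, let $E$ be its left-hand side evaluated at the matrices $Y_l$, and let $E_0$ be its left-hand side evaluated at the products $U_lV_l$. Let $Z$ and $Z_0$ be the $(N/K)\times N$ matrices obtained from $E\circ E$ and $E_0\circ E_0$ by adding up each group of $K$ consecutive rows. The matrix $E_0\circ E_0$ is an explicit product of width at most $(3r+1)^4\le D$. Adding up the rows of its left factor and applying Lemma~\ref{lem2}, we compute $Z_0$ in time $\tO(N^2/K)$. The matrices $E$ and $E_0$ agree outside a known set of at most $3\eps N^2$ positions. We evaluate both on this set by Lemma~\ref{lem3}, and correct $Z_0$ to obtain $Z$. Check that every entry of $Z$ is less than $1/256$, and accept if all the checks succeed. The total time is $\tO(N^2/K+t\eps N^2+tg)=\tO(N^2/K)$.

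Suppose that the verifier accepts. Then every entry of every $E$ is less than $1/16$ in absolute value. In particular, each entry $y$ of $Y_l$ satisfies $|y(1-y)|<1/16$, so it is within $1/8$ of a bit. Round the $Y_l$ to binary matrices $W_l$. This changes each entry of the left-hand sides in~\eqref{eqs} by less than $1/2$. The new entries are integers of absolute value less than one, so they vanish. Hence the $W_l$ solve the system and $W_1$ begins with $x$. We have thus described a fast verifier.

\paragraph{Finding an incompressible matrix.} The data read from $\pi$ occupy $\tO(\eps N^2)$ bits. Fix $c$ large enough that this is at most $g$ and that Lemma~\ref{lem5} applies. Take the string $x$ given by that lemma, and use the oracle to find a solution of the system in which $W_1$ begins with $x$. If every $W_l$ were compressible, we could choose $\pi$ so that all the entries of $Y_l-W_l$ are at most $\eps$ in absolute value. The entries of each $E$ would then be at most $4\eps$ in absolute value, and those of $Z$ at most $16K\eps^2<1/256$. So $\pi$ would be a certificate for $x$. Hence some $W=W_l$ is incompressible, and the oracle identifies it. Let $M$ be $W$ completed with zeros.

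\paragraph{Arbitrary real entries.} Let $X$ be as in the statement, and let $X'$ be its $N\times N$ submatrix in the position of $W$. Among the sets of $\rank(X')$ columns of $X'$, choose one of maximal volume and call it $U'$. Then $X'=U'V'$, and by Cramer's rule the entries of $V'$ are at most one in absolute value. Rounding $U'$ and $V'$ toward zero to multiples of $2^{-3k}$ changes each entry of the product by at most
\[
r(2^k+1)2^{-3k}\le 2^{1-k}\le 2/n\le\eps/2 .
\]
Since $W$ is incompressible, more than $\eps N^2\ge\eps n^2/16$ entries of $W-X'$ exceed $\eps/2$ in absolute value. As $1/\eps=k^{O(1)}$, the theorem follows.
\end{proof}

For errors of magnitude $\theta\geq n$, the bound of Theorem~\ref{th2} loses a power of $\log\theta$, whereas the spectral bound of Example~\ref{ex1} loses $\theta^2$. It remains $n^{2-o(1)}$ for entries as large as $2^{n^{o(1)}}$. For the $\ell_p$ errors, the restriction on the entries can be removed.

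\begin{corollary}\label{corlp}
For every fixed $p>0$ and all large $n$, one can construct $M\in\{0,1\}^{n\times n}$ such that
\[
\sum_{i,j}|M_{ij}-X_{ij}|^p\ge\frac{n^2}{(\log n)^{O(1)}}\qquad\text{for all } X\in\R^{n\times n}\text{ of rank at most } n^{1/200}.
\]
\end{corollary}
\begin{proof}
Take $k=\lceil(1+2/p)\log n\rceil$. If an entry of $X$ exceeds $2^k$ in absolute value, then that entry alone contributes at least $n^2$. Otherwise Theorem~\ref{th2} shows that the sum is at least $n^2/k^{C(1+p)}$.
\end{proof}

\section{Higher-rank approximations of rectangular matrices}\label{sec6}

Alon, Panigrahy and Yekhanin~\cite{APY} asked for small sets of vectors in $\F^w$ that cannot be approximated by a subspace whose dimension is a constant fraction of $w$. Their construction, which uses no oracle, gives a logarithmic distance for sets of polynomial size. Theorem~\ref{th1} leads to a distance close to $\sqrt w$. The proof uses the standard separation of a sparse product into its dense and sparse terms~\cite{Pud}.

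\begin{theorem}\label{th3}
For every finite field $\F$, there is a constant $C$ such that, for all large $n$, one can construct a matrix $T\in\F^{n\times w}$, for some $w$ with $n^{1/200}<w\le n$, that satisfies
\[
\|T-X\|_0\ge\frac{n\sqrt w}{(\log n)^C}\qquad\text{for all } X\in\F^{n\times w}\text{ of rank at most } w/10 .
\]
\end{theorem}
\begin{proof}
Take $M$ and $C\ge2$ from Theorem~\ref{th1}, and put $\theta=(\log n)^{-C}$. We maintain an expression $M=UV+S$, starting from $U=M$, $V=I_n$ and $S=0$. Suppose that the width $w$ exceeds $n^{1/200}$. If $U$ or $V^T$ has the required property, which the oracle can decide, we output it. Otherwise, we find decompositions $U=X_1+S_1$ and $V=X_2+S_2$ with $\rank(X_l)\le w/10$ and $\|S_l\|_0<\theta n\sqrt w$. Then
\[
UV=X_1V+S_1X_2+\sum_{l=1}^wS_1(:,l)\,S_2(l,:).
\]
At most $w/10$ columns of $S_1$ and at most $w/10$ rows of $S_2$ have more than $10\theta n/\sqrt w$ nonzero entries. The terms of the sum that involve them, together with $X_1V+S_1X_2$, form a matrix of rank at most $2w/5$. A rank factorization of this matrix becomes the new $UV$. The other terms have at most $100\theta^2n^2$ nonzero entries in total, and we add them to $S$.

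If we never produced an output, the width would be at most $n^{1/200}$ after at most $\log n$ rounds, while $\|S\|_0\le100\theta^2n^2\log n<\theta n^2$. This contradicts Theorem~\ref{th1}.
\end{proof}

\section{Conclusion and Future Work}

We have constructed, in polynomial time with an NP oracle and for all large $n$,
\begin{itemize}
\item binary matrices whose rigidity at rank $n^{1/200}$, over any fixed finite field, is within a polylogarithmic factor of the largest possible value (Theorem~\ref{th1});
\item binary matrices with the same guarantee for real $\ell_1$-LRA, and for robust PCA with entries of quasi-polynomial magnitude (Theorem~\ref{th2} and Corollary~\ref{corlp});
\item sets of polynomially many vectors in $\F^w$, for a dimension $w$ chosen by the algorithm, whose average distance to every subspace of dimension $w/10$ is at least $\sqrt w/(\log w)^{O(1)}$ (Theorem~\ref{th3}).
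\end{itemize}

These results do not reach Valiant's regime, which requires a rank close to $n$. Our method needs a product of width about $r^4$ to be thin, so it stops at a small power of $n$. Three other questions remain open. The first is whether the polylogarithmic factor can be replaced with a constant, as it can at rank $n^{\Omega(1/\log\log n)}$~\cite{BHPT}. The second is whether the bound on the entries in Theorem~\ref{th2} can be dropped for the $\ell_0$ error. The third is whether the oracle can be removed. By Example~\ref{ex1}, the Walsh--Hadamard matrix cannot serve for this purpose.

\small
\begin{thebibliography}{99}

\bibitem{Alm} Alman, J.: Superlogarithmic-rank matrix rigidity for the Walsh--Hadamard transform. arXiv:2608.06592 (2026)

\bibitem{AC} Alman, J., Chen, L.: Efficient construction of rigid matrices using an NP oracle. In: FOCS (2019)

\bibitem{AVW} Alman, J., Vassilevska Williams, V.: Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783 (2026)

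\bibitem{AW} Alman, J., Williams, R.: Probabilistic rank and matrix rigidity. In: STOC (2017)

\bibitem{APY} Alon, N., Panigrahy, R., Yekhanin, S.: Deterministic approximation algorithms for the nearest codeword problem. In: APPROX-RANDOM, pp. 339--351 (2009)

\bibitem{Ban} Ban, F., Bhattiprolu, V., Bringmann, K., Kolev, P., Lee, E., Woodruff, D.: A PTAS for $\ell_p$-low rank approximation. In: SODA (2019)

\bibitem{Bat} Batcher, K.: Sorting networks and their applications. In: AFIPS Spring Joint Computer Conference, pp. 307--314 (1968)

\bibitem{BHPT} Bhangale, A., Harsha, P., Paradise, O., Tal, A.: Rigid matrices from rectangular PCPs. In: FOCS (2020). arXiv:2005.03123

\bibitem{CLMW} Cand\`es, E., Li, X., Ma, Y., Wright, J.: Robust principal component analysis? Journal of the ACM \textbf{58}(3), 11 (2011)

\bibitem{CW} Chan, T., Williams, R.: Deterministic APSP, orthogonal vectors, and more: quickly derandomizing Razborov--Smolensky. In: SODA (2016)

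\bibitem{CL} Chen, L., Lyu, X.: Inverse-exponential correlation bounds and extremely rigid matrices from a new derandomized XOR lemma. In: STOC (2021)

\bibitem{CLW} Chen, L., Lyu, X., Williams, R.: Almost-everywhere circuit lower bounds from non-trivial derandomization. In: FOCS (2020)

\bibitem{Cop} Coppersmith, D.: Rapid multiplication of rectangular matrices. SIAM J. on Computing \textbf{11}(3), 467--471 (1982)

\bibitem{FS} Fortnow, L., Santhanam, R.: New non-uniform lower bounds for uniform classes. In: CCC (2016)

\bibitem{Fri} Friedman, J.: A note on matrix rigidity. Combinatorica \textbf{13}(2), 235--239 (1993)

\bibitem{GV} Gillis, N., Vavasis, S.: On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. Mathematics of Operations Research \textbf{43}(4), 1072--1084 (2018). arXiv:1509.09236

\bibitem{GT} Goldreich, O., Tal, A.: Matrix rigidity of random Toeplitz matrices. Computational Complexity \textbf{27}(2), 305--350 (2018)

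\bibitem{GS} Gurevich, Y., Shelah, S.: Nearly linear time. In: Logic at Botik, pp. 108--118 (1989)

\bibitem{KL} Karingula, S.R., Lovett, S.: A simplified proof of polynomial improvements for 3SUM and APSP. arXiv:2610.15663 (2026)

\bibitem{KR} Kashin, B., Razborov, A.: Improved lower bounds on the rigidity of Hadamard matrices. Mathematical Notes \textbf{63}(4), 471--475 (1998)

\bibitem{Lok09} Lokam, S.: Complexity lower bounds using linear algebra. Foundations and Trends in Theoretical Computer Science \textbf{4}(1--2), 1--155 (2009)

\bibitem{Mal} Malykhin, Y.: Matrix and tensor rigidity and $L_p$-approximation. arXiv:2010.14801 (2020)

\bibitem{Pud} Pudl\'ak, P.: Communication in bounded depth circuits. Combinatorica \textbf{14}(2), 203--216 (1994)

\bibitem{Sch} Sch\"onhage, A.: Partial and total matrix multiplication. SIAM J. on Computing \textbf{10}(3), 434--455 (1981)

\bibitem{WH} Separating $\mathsf{PH}^{\mathrm{cc}}$ from $\mathsf{PSPACE}^{\mathrm{cc}}$ via Walsh--Hadamard rigidity. Preprint, arXiv:2612.21418 (2026)

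\bibitem{SSS} Shokrollahi, M., Spielman, D., Stemann, V.: A remark on matrix rigidity. Information Processing Letters \textbf{64}(6), 283--285 (1997)

\bibitem{SWZ} Song, Z., Woodruff, D., Zhong, P.: Low rank approximation with entrywise $\ell_1$-norm error. In: STOC (2017)

\bibitem{Val} Valiant, L.: Graph-theoretic arguments in low-level complexity. In: MFCS, pp. 162--176 (1977)

\bibitem{Vio} Viola, E.: New lower bounds for probabilistic degree and AC0 with parity gates. Electronic Colloquium on Computational Complexity (2020)

\end{thebibliography}

\end{document}
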